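# Tractable and Intractable Deadlines for Bounded Optimal Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Bounded optimality asks for the best program that a machine can run, and so moves the burden of optimization from the agent to its designer. Russell and Subramanian [10] showed that this burden can be light. Their agent runs a sequence of decision rules and, when a random deadline arrives, acts on the best answer obtained so far. Given $n$ rules with integer running times summing to $L$, they find the best sequence in time $O(n^2L)$ for any deadline distribution, and in time $O(n^3)$ for a uniform one. This leaves open which other distributions allow the dependence on $L$ to be removed.

The journal version [11] adds a polynomial algorithm for exponential deadlines, and notes that rounding gives a fully polynomial approximation scheme. It leaves hardness open, reporting only Binder's exponential lower bound for distributions given by an oracle. We know of no later hardness result for this problem. Work on contract algorithms with random deadlines [2, 14] gives methods for constructing schedules. The hardness results for metareasoning in [4, 12] concern dividing effort among several problems or processes.

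Here the deadline density is fixed in advance, and only the rules are input. We consider *admissible* densities, which are piecewise analytic, efficiently computable, and behave like a power of $t$ near zero. We call a density *terraced* if it consists of pieces $ae^{-bt}$, possibly followed by zero, with nondecreasing rates $b$ and no upward jumps. Our main result is that, under the Exponential Time Hypothesis (ETH), **an admissible deadline allows polynomial-time construction if and only if it is terraced**. In more detail:

- Every terraced density has a polynomial algorithm. The new cases include nonincreasing histograms, flat densities that continue into an exponential tail, and Laplace densities restricted to positive times.
- Construction is NP-hard for a two-bin histogram whose second bin is higher. For this deadline the Strong ETH (SETH) rules out replacing $L$ by $L^{1-\xi}$, for any $\xi>0$, in the bound of [10].
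- Construction is NP-hard for every admissible density that is not of the form $ae^{-bt}$ near zero.
- For the density proportional to $\min(1,t^{-2})$ on $(0,2)$, inputs of length $N$ can be solved in time $N^{O(\log N)}$ and, under ETH, not in time $N^{o(\log N)}$. Under ETH this deadline is therefore neither polynomial nor NP-hard.

These results concern exact or high-precision optimization, so they are consistent with the approximation scheme.

Several ideas come from earlier work. Rothkopf and Smith [9] singled out linear and exponential costs as those that admit priority indices for ordering a given set of jobs. In our problem the order is known and the difficulty lies in choosing the set. Our reductions use nearly identical jobs, a standard device in scheduling [5], and one of them produces a half-product in the sense of Badics and Boros [3]. Our algorithms use monotonicity arguments of the kind developed by Topkis [13].

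Section 2 defines the problem. Section 3 states the upper and lower bounds and assembles the classification. The remaining proofs are in the appendix.

## 2 The Construction Problem

A rule $(q,t)$ has a rational quality $q\in[0,1]$ and a rational running time $t>0$. A *strategy* $s$ is a sequence of rules. Its *performance profile* $Q_s(t)$ is the best quality completed by time $t$, or zero if no rule has completed. The deadline has density $p$ and survival function $S(t)=\int_t^\infty p$. If the $k$th rule of $s$ ends at $T_k$ and raises the profile by $w_k$, then the value of $s$ is

$$V(s)=\int_0^\infty Q_s(t)p(t)\,dt=\sum_k w_kS(T_k). \tag{1}$$

**Definition 1** *The problem* Seq$(p)$*: given $n$ rules and a positive integer $d$ in unary, find a strategy whose value is within $2^{-d}$ of the maximum.*

We write $N$ for the input length. The precision parameter avoids exact comparisons of transcendental numbers. Lower bounds for Seq$(p)$ also apply to exact optimization.

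**Definition 2** *Admissible density: a density $p$ with the following properties.*

1. *There are breakpoints $0=\tau_0<\tau_1<\dots<\tau_K=\infty$, the finite ones rational, such that $p$ is real analytic inside each piece $[\tau_{r-1},\tau_r)$. At $\tau_1,\dots,\tau_{K-1}$ it is right-continuous and has finite left limits.*
2. *Near zero, $p(t)=t^\alpha f(t^\beta)$, where $\alpha>-1$, $\beta>0$, and $f$ is analytic at zero with $f(0)>0$.*
3. *The values of $S$, $p$ and $p'$ at rational points inside the pieces can be computed to $d$ bits in polynomial time.*

With rational parameters, this includes the gamma, Weibull, half-normal and triangular densities starting at zero, finite mixtures of exponentials, and histograms that are positive near zero.

We call piece $r$ *exponential* if $p(t)=a_re^{-b_rt}$ on it, with $a_r>0$. The rate $b_r$ may be zero or negative.

**Definition 3** *Terraced density: an admissible density consisting of exponential pieces, possibly followed by zero, such that each exponential piece $r$ satisfies*

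$$p(t)e^{b_rt}\ \text{ is nonincreasing on }(\tau_{r-1},\infty). \tag{2}$$

Equivalently, the rates never decrease and the density never jumps upward.

A rule can always be replaced by one that is no slower and no worse, and a rule that does not raise the profile can be dropped. As in [10], our algorithms therefore assume that $t_1<\dots<t_n$ and $0<q_1<\dots<q_n$, and consider only increasing strategies.

We use two published facts about Subset Sum with $m$ items and target $B$.

- Under ETH it has no $2^{o(m)}$ algorithm, even for $O(m)$-bit numbers. This follows from sparsification [6] and the standard reduction from 3-SAT.
- Under SETH, for every $\xi>0$ there is $\xi'>0$ such that it has no $O(B^{1-\xi}2^{\xi'm})$ algorithm [1].

## 3 Classifying Deadlines

### 3.1 The role of elapsed time

Suppose an agent has no answer at time $T\le6$. It intends to run $r_2=(1,3)$, and may run $r_1=(0.4,1)$ first. If the deadline is uniform on $[0,10]$, including $r_1$ gains $0.02$ whatever $T$ is. If instead $S(t)=1-t^2/100$, it gains $(0.4T-1)/100$. The right choice then depends on the total time spent earlier, and such totals can encode subset sums.

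Within an exponential piece of rate $b$ there is no such dependence, because

$$u(t)=\int_0^te^{-bx}dx\qquad\text{satisfies}\qquad u(x+t)=u(x)+e^{-bx}u(t). \tag{3}$$

Elapsed time still matters across pieces, and the complexity depends on how it matters.

### 3.2 Results for terraced deadlines

Fix a rate $b$. A *block* from $i$ to $j$ with $m\ge0$ steps is a sequence of rules $i=i_0<\dots<i_m=j$. Put $\sigma_k=t_{i_1}+\dots+t_{i_k}$. The cost of the block at a real parameter $\lambda$ is

$$C_\lambda=\sum_{k=1}^m(\lambda-q_{i_{k-1}})\,[u(\sigma_k)-u(\sigma_{k-1})]. \tag{4}$$

For $b=0$ this is essentially the negative of the partial value in [10]. We need to minimize it for all $\lambda$ at once.

**Lemma 1** *For each $i,j,m$, some list of at most $n^2$ blocks contains a minimizer of $C_\lambda$ for every $\lambda$. The lists can be found with polynomially many arithmetic operations.*

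We call these blocks *listed*.

**Lemma 2** *Suppose piece $r$ is exponential and satisfies (2). In an increasing strategy, any consecutive rules that all end in piece $r$ can be replaced, without loss, by a listed block for rate $b_r$ with the same ends and length.*

**Theorem 1** *If $p$ is terraced with $K$ pieces,* Seq$(p)$ *is solvable in time $n^{O(K)}N^{O(1)}$.*

### 3.3 Results for densities that rise

If (2) fails, we can make one particular completion time best, so that the designer must solve Subset Sum to reach it. Let $L$ be the sum of the running times, measured in the largest unit that makes them all integers.

**Theorem 2** *Let $p$ be admissible, with its first $r$ pieces exponential, and suppose (2) fails for piece $r$. Then* Seq$(p)$ *is NP-hard. Under SETH, it has no algorithm with running time $L^{1-\xi}2^{o(n)}N^{O(1)}$ for any $\xi>0$.*

For example, a positive constant hazard rate gives an easy problem. A single change to another positive rate, higher or lower, makes it NP-hard.

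### 3.4 Results for non-exponential pieces

In *Multiple-Choice Subset Sum* we are given $m$ finite sets of nonnegative integers, and ask whether one element can be taken from each so that the sum is $B$.

**Lemma 3** *Let $p$ be admissible with a non-exponential first piece. Multiple-Choice Subset Sum reduces in polynomial time to instances of* Seq$(p)$ *in which every running time is at least $2^{-O(m)}$.*

Two-element sets give Subset Sum, which is NP-hard [7].

**Theorem 3** *If $p$ is admissible and its first piece is not exponential,* Seq$(p)$ *is NP-hard.*

To use a later piece, we must first occupy the agent with $2^{O(m)}$ shorter rules. This gives a weaker bound.

**Theorem 4** *Let $p$ be admissible. Suppose a rational $\tau$ lies inside a non-exponential piece, and $p$ is bounded away from zero on $(0,\tau]$. Under ETH,* Seq$(p)$ *has no $N^{o(\log N)}$ algorithm.*

### 3.5 A deadline of intermediate complexity

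The bound in Theorem 4 is the best possible under its hypotheses.

**Theorem 5** *Let $p(t)=\frac23\min(1,t^{-2})$ for $t<2$, and $p(t)=0$ afterwards. An exactly optimal strategy can be found in time $n^{O(\log n)}N^{O(1)}$. Under ETH,* Seq$(p)$ *has no $N^{o(\log N)}$ algorithm and is not NP-hard.*

The reason for the upper bound is that rules ending after time 1 have lengths on only $O(\log n)$ scales. Apart from $O(\log n)$ exceptional positions, a delay always favours slower rules within a scale, so few choices can ever be optimal.

### 3.6 The classification

**Theorem 6** *Assume ETH. For admissible $p$,* Seq$(p)$ *is solvable in polynomial time if and only if $p$ is terraced.*

**Proof:** Theorem 1 gives one direction. Suppose $p$ is not terraced. If its first piece is not exponential, Theorem 3 applies. Otherwise take the longest initial run of exponential pieces. If one of them violates (2), Theorem 2 applies.

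If none does, there is a further piece. It is not identically zero, since (2) would then force $p$ to stay zero, and $p$ would be terraced. Choose a rational $\tau$ inside it with $p(\tau)>0$. Condition (2) for the first piece bounds $p$ away from zero on $(0,\tau]$, so Theorem 4 applies. ∎

## 4 Summary

Among admissible deadlines, and under ETH, polynomial-time construction extends from the uniform and exponential cases exactly as far as the terraced densities. Under SETH, the exponent of $L$ in the general algorithm of [10] cannot be lowered, even for two bins.

Two questions remain. We have not determined which of the densities covered only by Theorem 4 are NP-hard, although Theorem 5 shows that under ETH at least one is not. The classification also omits densities that vanish faster than every power at zero, such as the log-normal.

## 6 Appendix I: Proofs of Theorems

Constants may depend on $p$. The reductions define efficiently computable real qualities, and separate the desired strategies from all others by a gap with polynomially many bits. Changing every quality by at most $\xi$ changes every value by at most $\xi$. We may therefore round the qualities and take $2^{-d}$ smaller than the remaining gap.

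### 6.1 Terraced deadlines

**Proof of Lemma 1:** Fix $j$, and let $F_i^m(\lambda)$ be the minimum cost from $i$ in $m$ steps. For $m\le1$ there is at most one block. For $m\ge2$, equation (3) gives

$$F_i^m=\min_{i<k\le j-m+1}E_{ik},\qquad E_{ik}=(\lambda-q_i)u(t_k)+e^{-bt_k}F_k^{m-1}(\lambda).$$

Call the smallest minimizing $k$ the *successor* of $i$. Following successors produces the *canonical* block.

For $k<k'$, the difference $E_{ik'}-E_{ik}$ decreases as $i$ increases. Hence the successor is nondecreasing in $i$. By induction on $m$, so is every coordinate of the canonical block.

Outside finitely many values of $\lambda$, the derivative of $E_{ik}$ in $\lambda$ is

$$u(t_k)+e^{-bt_k}u(\sigma)=u(t_k+\sigma),$$

where $\sigma$ is the duration $\sigma_{m-1}$ of the canonical block from $k$. By the previous paragraph this derivative increases with $k$. Thus $E_{ik'}-E_{ik}$ increases with $\lambda$, and the successor is nonincreasing in $\lambda$.

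Together, the two facts show that every coordinate of the canonical block is nonincreasing in $\lambda$. There are therefore at most $n^2$ canonical blocks, and $F_i^m$ has at most $n^2$ linear pieces. To compute it, prefix $i$ to the blocks already listed for $m-1$ steps, take the lower envelope of the resulting lines, and keep one block for each piece. ∎

**Proof of Lemma 2:** Let the rules run from $i$ to $j$, with $i$ ending at $T$. Put $b=b_r$ and $c=a_re^{-bT}$. By (2),

$$S(T+x)\ge S(T)-c\,u(x)\qquad(x\ge0),$$

with equality while $T+x$ stays in piece $r$.

If the block has duration $\sigma$, the later rules contribute $\sum_kw_kS(T+\sigma+x_k)$, where $w_k,x_k\ge0$ do not depend on the block. The right derivative of this sum with respect to $u(\sigma)$ is

$$-\sum_kw_k\,p(T+\sigma+x_k)e^{b\sigma}.$$

By (2) this is nondecreasing, so the sum is convex in $u(\sigma)$. At the original duration it has a supporting line of slope $-c\mu$, with $0\le\mu\le\exp(|b|\sum_l t_l)$.

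Consequently, substituting any block from $i$ to $j$ gives value at least

$$\text{const}-c\Big[\sum_k(q_{i_k}-q_{i_{k-1}})u(\sigma_k)+\mu\,u(\sigma_m)\Big],$$

with equality for the original block. Summation by parts identifies the bracket as $C_{q_j+\mu}$. Substitute its listed minimizer. ∎

**Proof of Theorem 1:** Take an optimal increasing strategy and freeze its rules from left to right. If the first unfrozen rule ends where $S=0$, delete it and everything after it. Otherwise it ends in an exponential piece $r$. Apply Lemma 2 to all the unfrozen rules that end in piece $r$.

If the rule following the new block now ends in piece $r$, repeat with the longer stretch. Otherwise freeze the block. Each replacement reaches a later position than the last, so there are at most $n$ replacements. The first rules of successive frozen blocks end in strictly later pieces.

Some optimal strategy is therefore a concatenation of at most $K$ listed blocks. The algorithm evaluates all $n^{O(K)}$ concatenations.

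It remains to control precision. Discard rules longer than a threshold $O(d)$ at which $S\le2^{-d-2}$. This loses at most $2^{-d-2}$, and Lemma 2 then uses only parameters $0\le\lambda\le2^{O(nd)}$.

For each rate $b\ne0$, compute the lists after moving the times by at most $\xi$, preserving their order, so that every $e^{-bt_i}$ is a rational of polynomial length. Then $|b|C_\lambda$ has rational coefficients and the envelopes can be computed exactly. The relevant costs change by at most $2^{O(nd)}\xi$. A suitable $\xi=2^{-O(nd)}$ keeps the total loss from the replacements below $2^{-d-2}$. Finally, evaluate the candidates to $d+3$ bits. ∎

### 6.2 Forcing a prefix

**Lemma 4** *Let $\eta,\rho>0$, and suppose every rule takes time at least $\eta$. Divide the rules into groups $G_1,\dots,G_M$ and a remainder. Suppose the following hold for each $j$.*

1. *$G_j$ contains a rule $\hat r_j=(1-\rho^j,\hat t_j)$. All its rules have time at least $\hat t_j$ and quality in $[1-\rho^j,\ 1-\rho^j+\rho^{j+1}]$.*
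2. *Rules in later groups and in the remainder have time at least $\hat t_j+\eta$.*
3. *If one rule from each of $G_1,\dots,G_{j-1}$, followed by $\hat r_j$, ends at $T$, then $S(T)-S(T+\eta)\ge4\rho$.*

*Then a strategy that does not begin with one rule from each group, in order, is at least $\rho^M$ below optimal.*

**Proof:** Condition 3 gives $\rho\le1/4$. Let $s$ first deviate at position $j$. Let $s'$ consist of its first $j-1$ rules followed by $\hat r_j$, which ends at $T$.

Before $T+\eta$, the strategy $s$ completes no rule outside $G_1,\dots,G_{j-1}$. Hence $Q_{s'}-Q_s\ge\rho^{j-1}-2\rho^j$ on $[T,T+\eta)$, and $Q_{s'}-Q_s\ge-\rho^j$ everywhere. By (1),

$$V(s')-V(s)\ge4\rho(\rho^{j-1}-\rho^j)-\rho^j\ge\rho^j.\qquad∎$$

The *ramp* of length $M$ to time $\tau$ consists of the rules

$$\hat r_j=\big(1-\rho^j,\ (M+j)\eta\big),\qquad 1\le j\le M,\qquad \eta=\frac{2\tau}{M(3M+1)}.$$

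Its times sum to $\tau$, and $\hat t_M+\eta\le2\tau/M$.

**Proof of Theorem 2:** Put $b=b_r$. The function $p(t)e^{bt}$ either jumps upward at a later breakpoint or has positive derivative on a later interval.

In the first case, let $\tau^*$ be that breakpoint, and let $\pi$ be a rational strictly between the one-sided limits of $p$. In the second, let $\tau^*$ be a rational interior point of the interval, and put $\pi=p(\tau^*)$. In both cases $\pi>0$, and there is $\kappa>0$ such that, for small $|x|$,

$$\psi(x):=S(\tau^*)-\pi u(x)-S(\tau^*+x)=\int_0^x[p(\tau^*+y)-\pi e^{-by}]\,dy\ \ge\ \kappa x^2.$$

Choose a rational $p_0>0$ that bounds $p$ from below on $(0,\tau_r)$ and just to the right of $\tau^*$. Choose a rational $\tau$ inside piece $r$.

*The instance.* Let the Subset Sum items be $y_1,\dots,y_m\le B$. Take the ramp to $\tau$ with $M=Cm$ and $\rho=p_0\eta/8$. For a large integer constant $C$, its last $2m$ rules end inside piece $r$, and $\tau+2\tau/M+2\eta<\tau_r$. Both $\eta$ and $\rho$ are $\Theta(m^{-2})$.

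Put $\epsilon=1/(C'm^7B)$, where $C'$ is a large integer constant. For each $i$, give rule $j=M+1-2i$ a *twin* that is slower by $\epsilon y_i$ and better by an amount $\delta_i$ chosen below. Add a final rule

$$(1-\rho^{M+1},\ \tau^*-\tau-\epsilon B).$$

Call a strategy *regular* if it runs each ramp rule or its twin, in order, and then the final rule. If its twins represent items with sum $A$, it ends at $\tau^*+\epsilon(A-B)$. Define $\widetilde V$ by

$$V=\widetilde V-(\rho^M-\rho^{M+1})\,\psi(\epsilon(A-B)). \tag{5}$$

Thus $\widetilde V$ is (1) with the last factor $S(\tau^*+x)$ replaced by $S(\tau^*)-\pi u(x)$.

*Choosing the qualities.* Suppose no twin is used after position $j$, and earlier twins cause a total delay $x$. Switching to the twin at $j$ changes $\widetilde V$ by a sum of terms $\omega[u(x+c)-u(x+c')]$, where $\omega,c,c'$ do not depend on the earlier choices. By (3), this change is $e^{-bx}$ times its value at $x=0$.

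Choose $\delta_i$ to make the change zero. Removing twins from last to first now shows that $\widetilde V$ is the same for all regular strategies.

The improved quality gains at least $p_0\eta$ per unit of $\delta_i$. The delay loses between zero and $O(\rho^{j-1}\epsilon B)$. Hence $0\le\delta_i\le\rho^{j+1}$ when $C'$ is large. We also have $\epsilon mB\le\eta/2$. Lemma 4 therefore applies to the $M+1$ groups formed by the ramp rules with their twins and by the final rule.

*The gap.* Rules placed after the final rule have no effect. Apart from these, every irregular strategy loses at least $\rho^{M+1}$. If some subset sums to $B$, then by (5) every regular strategy with $A\ne B$ loses at least $\kappa\epsilon^2\rho^M/2$. This proves NP-hardness.

The instance has $n=O(m)$ rules and length polynomial in $m$ and $\log B$. Its times have a bounded sum and a common denominator $O(m^9B)$, so $L=O(m^9B)$. An algorithm with the stated running time would solve Subset Sum in time $B^{1-\xi/2}2^{o(m)}$, contrary to [1]. ∎

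### 6.3 Non-exponential pieces

**Proof of Lemma 3:** We build a *skeleton* of $2m$ rules that must all be used, and then replace alternate rules by sets of nearly identical ones.

*Step 1: the time scale.* Let $h=-p'/p$. Near zero, $\log p=\alpha\log t+\sum_{i\ge0}c_it^{i\beta}$. Since the first piece is not exponential, differentiating twice gives $h'(t)\sim Ct^{\gamma-1}$ with $C\ne0$. If $\alpha\ne0$ then $\gamma=-1$. If $\alpha=0$ then $\gamma>-1$ and $\gamma\ne0$. In particular, $h$ is strictly monotone near zero.

For $0<\theta<1/3$, let $\bar h(x)$ be the $p$-weighted mean of $h$ on $[\theta x,x]$, and put

$$\Phi(x)=\frac{|h(x)-\bar h(x)|}{|h(x)-h(\theta x)|}\cdot\frac{S(\theta x)-S((1-\theta)x)}{\theta x\,p(\theta x)}.$$

Substituting the asymptotic forms gives

$$\lim_{x\to0}\Phi(x)=\frac{\int_\theta^1y^\alpha|1-y^\gamma|\,dy}{\theta^{\alpha+1}|1-\theta^\gamma|}\cdot\frac{\int_\theta^{1-\theta}y^\alpha dy}{\int_\theta^1y^\alpha dy}.$$

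As $\theta\to0$, the second factor tends to 1. The first tends to infinity if $\alpha\ge0$, and to $1/|\alpha|>1$ if $\alpha<0$. We can therefore fix small positive rationals $\zeta,\theta,\delta$ such that, for all $x\le\delta$,

$$(1-\zeta)\Phi(x)\ge1+2\zeta,\qquad p\le(1+\zeta)p(x)\ \text{ on }[(1-\theta)x,x]. \tag{6}$$

We take $\delta$ small enough that the expansion is valid, $p$ is positive and $h$ is strictly monotone on $(0,2\delta]$.

*Step 2: the skeleton.* Put $T_0=0$, $T_j=\delta\theta^{2m-j}$ and $t_j=T_j-T_{j-1}$ for $1\le j\le2m$. Write $p_j=p(T_j)$ and $h_j=h(T_j)$. For $j<2m$, write

$$D_j=S(T_j)-S(T_{j+1}),\qquad \bar h_j=\bar h(T_{j+1})=\frac{p_j-p_{j+1}}{D_j}.$$

Let $\kappa=\zeta\min_j|h_{j+1}-\bar h_j|$. Set $v_{2m}=1$, and determine $v_{2m-1},\dots,v_1$ in turn from

$$H_j-\bar h_jR_j=-\kappa,\qquad\text{where}\quad R_j=\sum_{k\ge j}v_k,\quad H_j=\sum_{k\ge j}v_kh_k. \tag{7}$$

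Explicitly,

$$v_j=\frac{\kappa+\sum_{k>j}v_k(h_k-\bar h_j)}{\bar h_j-h_j}\ \ge\ (1-\zeta)R_{j+1}\frac{|h_{j+1}-\bar h_j|}{|h_{j+1}-h_j|}>0.$$

The inequality holds by induction, since $R_{j+1}\ge1$ and monotonicity gives all the differences the same sign.

Put $w_j=v_j/p_j$ and $q_j=w_1+\dots+w_j$. We scale the qualities into $[0,1]$ at the end. By (6),

$$w_j[S(T_j)-S(t_{j+1})]\ge(1+2\zeta)T_jR_{j+1}. \tag{8}$$

The differences $|\bar h_j-h_j|$ and $|h_{j+1}-\bar h_j|$ are $\Theta(T_{j+1}^\gamma)$. Thus $\kappa$, $p_j$ and $D_j$ are at least $2^{-O(m)}$, and all the numbers above are efficiently computable and have magnitude at most $2^{O(m^2)}$.

*Step 3: the whole skeleton is needed.* In any increasing subsequence, rule $k$ ends in $[(1-\theta)T_k,T_k]$. Take a proper subsequence and insert its largest missing rule $j$. If $j=2m$, this gains at least $w_{2m}S(\delta)$.

Otherwise, quality $q_j$ was previously reached no earlier than $t_{j+1}$, and is now reached by $T_j$. No lower quality is delayed. Delaying the later rules costs at most $(1+\zeta)T_jR_{j+1}$, by (6). By (8), the net gain is at least $\zeta T_1$.

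Any other sequence becomes increasing when we delete the rules that do not raise its profile. If the result is the full skeleton and a deleted rule came before the first occurrence of rule $2m$, the deletion gains at least $w_{2m}[S(\delta)-S(\delta+t_1)]$.

Let $V_0$ be the value of the full skeleton. We have shown that every sequence of skeleton rules, with repetitions allowed, either begins with the full skeleton or has value at most $V_0-\Gamma$, where $\Gamma\ge2^{-O(m)}$.

*Step 4: the choices.* Assign the $m$ sets to the odd positions. At such a position $j$, replace the skeleton rule by one rule for each element $y$ of its set. This rule has time $t_j+\epsilon y$ and quality $q_j+\Delta_j(y)$, where

$$D_j\Delta_j(y)=\epsilon R_jy+\epsilon^2\left[\tfrac12(\kappa+H_j)y^2+\kappa By\right].$$

Call a strategy *regular* if it uses one rule from each position, in order. Let $y_j$ be its choices, with $y_j=0$ at even positions. Put $A_j=y_1+\dots+y_j$ and $A=A_{2m}$. For small $\epsilon$, its value is

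$$V=\sum_kw_kS(T_k+\epsilon A_k)+\sum_{j\text{ odd}}\Delta_j(y_j)\,[S(T_j+\epsilon A_j)-S(T_{j+1}+\epsilon A_j)].$$

Expand in $\epsilon$, using $S'=-p$ and $S''=hp$. The linear coefficient is $-\sum_kv_kA_k+\sum_jR_jy_j=0$. The quadratic coefficient is

$$\tfrac12\sum_kv_kh_kA_k^2+\sum_{j\text{ odd}}\left[-R_j\bar h_jy_jA_j+\tfrac12(\kappa+H_j)y_j^2+\kappa By_j\right].$$

Substitute $\frac12A_k^2=\sum_{j\le k}(y_jA_j-\frac12y_j^2)$ and apply (7). The coefficient becomes

$$-\kappa\sum_j\left(y_jA_j-\tfrac12y_j^2\right)+\kappa BA=-\tfrac12\kappa A^2+\kappa BA.$$

Therefore

$$V=V_0+\tfrac12\kappa\epsilon^2\,[B^2-(A-B)^2]+E,\qquad |E|\le Z\epsilon^3.$$

Here $\log Z$ is polynomial in the input length, because the first three derivatives of $S$ are bounded by $2^{O(m)}$ on $[T_1,2\delta]$.

Choose a rational $\epsilon$ with polynomially many bits such that:

- $|E|\le\kappa\epsilon^2/8$, and all regular strategies end by $2\delta$;
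- every regular strategy has value at least $V_0-\Gamma/4$;
- every $|\Delta_j(y)|$ is less than both $\Gamma/4$ and $\min_kw_k$.

The new rules are no faster than those they replace. By Step 3, a strategy that does not begin with a regular one has value at most $V_0-3\Gamma/4$. Among regular strategies, one with $A=B$ beats every one with $A\ne B$ by at least $\kappa\epsilon^2/4$.

Dividing the qualities by $q_{2m}$ completes the reduction. Every running time is at least $T_1\ge2^{-O(m)}$. ∎

**Proof of Theorem 4:** Take a Subset Sum instance with $m^2$ items of $O(m^2)$ bits. As in standard lower bounds for $k$-SUM [8], split the items into $m$ groups of $m$, and list the subset sums of each group. This gives a multiple-choice instance of length $2^{O(m)}$.

The residual density $p(\tau+t)/S(\tau)$ is admissible, and its first piece is not exponential. Apply Lemma 3 to it, and let $t_{\min}\ge2^{-O(m)}$ be the shortest resulting time.

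Now take the ramp to $\tau$ with a sufficiently large $M=2^{O(m)}$ satisfying $2\tau/M\le t_{\min}$. Let $\rho=p_0\eta/4$, where the rational $p_0>0$ bounds $p$ from below up to a point beyond $\tau$. Each ramp rule forms its own group. The remainder consists of the rules from Lemma 3, with each quality $q$ changed to $1-\rho^M+\rho^Mq$.

By Lemma 4, every sufficiently good strategy consists of the ramp followed by a strategy $s$ on the remainder. Its value is

$$V(\text{ramp})+\rho^MS(\tau)V_\tau(s),$$

where $V_\tau$ is the value in the residual instance. Solving the new instance to $2^{O(m)}$ bits therefore solves the original. Since $N=2^{O(m)}$, an $N^{o(\log N)}$ algorithm would take time $2^{o(m^2)}$, contrary to ETH. ∎

### 6.4 The intermediate deadline

We first study the weight $t^{-2}$ on all of $[1,\infty)$. Fix an increasing sequence of at least two rules, called the *suffix*, with first rule $z$. The *deficit* $e_k$ of a rule $k$ is the quality of the last rule of the suffix minus $q_k$. Let $\Lambda$ be the sum of $e_kt_l$ over consecutive rules $k,l$ of the suffix. Call the suffix *short* if its total time is at most 1 and $\Lambda\le4e_zt_z$.

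Put $\theta=10^{-4}$. A *route* is an increasing sequence that ends with the suffix, and whose earlier rules have times in $[(1-\theta)t_z,t_z)$. The suffix alone is the *direct* route.

A *state* is a pair of reals $(e,T)$ with $e>e_z$ and $T\ge1$. The loss of route $x$ from this state is

$$\ell_x(e,T)=\int_0^\infty e_x(s)\,(T+s)^{-2}ds.$$

Here $e_x(s)$ equals $e$ until the first rule ends, and afterwards equals the deficit of the latest completed rule. Let $F(e,T)$ be the minimum loss. The lexicographically first optimal route is *canonical*. An optimal route starts with a rule of deficit less than $e$, since deleting initial rules of deficit at least $e$ lowers the loss.

**Lemma 5** *Let the suffix be short. If $x$ and $x'$ are both optimal at $(e,T)$ and start with rules $k<k'$, then $\partial_T\ell_{x'}<\partial_T\ell_x$ there.*

**Proof:** We use downward induction on $k$. Put $U=T+t_k$, $U'=T+t_{k'}$ and $y=U'-U$. Define

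$$\phi(t)=\frac1U-\frac1t,\qquad g(t)=\frac{\phi(t)}{t^2},\qquad J=\int_U^{U'}t^{-2}dt=\phi(U').$$

Then $y/(2U^2)\le J\le y/U^2$. Keeping $U$ fixed, define $W_x$ at any state in the same way as $\ell_x$, with $g$ in place of $t^{-2}$. Then

$$2W_x=\partial_T\ell_x+(2/U)\ell_x.$$

So routes of equal loss are ordered in the same way by $W$ and by $\partial_T\ell$. It suffices to prove that $W_{x'}<W_x$ at $(e,T)$.

*The case $k'=z$.* The deficit of $x'$ minus that of $x$ is zero before time $U$, positive on $[U,U')$, and nonpositive afterwards. Its integral against $t^{-2}$ is zero. Since $\phi$ is strictly increasing, its integral against $g$ is negative.

*The case $k'<z$.* First compare $x$ with the direct route. Its advantage, which accrues between $U$ and $T+t_z$, is at most $(e-e_k)\theta t_z/U^2$. It reaches each deficit level below $e_k$ at least $t_z/2$ later than the direct route, which finishes by $T+1$. This costs at least $e_kt_z/(18U^2)$. Since $x$ is optimal,

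$$e_k\le18\theta(e-e_k). \tag{9}$$

The continuations of $x$ and $x'$ are optimal at $(e_k,U)$ and $(e_{k'},U')$ respectively. We move between these states by way of $(e_k,U')$, following optimal routes and tracking $W$. Losses are rational in time and linear in the initial deficit, so only finitely many changes of route are needed.

On the first leg, time increases. A change of route cannot increase $\partial_T\ell$, and so cannot increase $W$. For $t\ge U$ we have $g'(t)\le t^{-2}/U^2$. Between changes, $W$ therefore grows at rate at most $F/U^2$. The direct route gives $F\le5e_kt_z/U^2$, because the suffix is short. Thus $W$ increases on this leg by at most $5e_kt_zy/U^4$.

We arrive at $(e_k,U')$ with a route that has the largest $\partial_T\ell$ among the optimal ones. We may therefore change to any other optimal route without increasing $W$.

On this leg we also have $\partial_T\ell\ge-e_k/t^2$ at time $t$, so $F$ falls by at most $e_kJ$. The tie between $x$ and $x'$ says that $F(e_k,U)=eJ+F(e_{k'},U')$. Hence $F$ falls by at least $(e-e_k)J$ on the second leg.

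On the second leg, the deficit decreases. Choose the routes by working backwards from the continuation of $x'$, changing only when necessary. The slope of the loss in the deficit depends only on the first rule, and increases with it. Going forwards, each change therefore replaces the first rule by a later one. Both rules come after $k$, so by induction the change lowers $W$.

Between changes, if the first rule is $l$, the ratio of the fall in $W$ to the fall in $F$ is

$$\frac{\int_{U'}^{U'+t_l}g(t)\,dt}{\int_{U'}^{U'+t_l}t^{-2}dt}=J+\frac{t_l}{2U'(U'+t_l)}\ \ge\ J+\frac{t_z}{24U^2}.$$

Adding the contribution $e\int_U^{U'}g\le eJ^2$ of the first rules, we obtain

$$\begin{aligned}
W_{x'}-W_x&\le eJ^2+\frac{5e_kt_zy}{U^4}-(e-e_k)J\left(J+\frac{t_z}{24U^2}\right)\\
&\le\frac{t_zy}{U^4}\left(6e_k-\frac{e-e_k}{48}\right).
\end{aligned}$$

This is negative by (9), since $108\,\theta<1/48$. ∎

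**Lemma 6** *Fix a short suffix and a rule $i$ with $(1-\theta)t_z\le t_i<t_z$. As $T$ ranges over $[1,\infty)$, there are $O(n^2)$ canonical routes from $(e_i,T)$, and they can be listed in polynomial time.*

**Proof:** By Lemma 5, just after any time $T$ the optimal first rule is the latest of those optimal at $T$. Just before $T$, it is the earliest. Thus the canonical first rule is nondecreasing in time. By the slopes noted above, it is also nondecreasing as the deficit falls.

Pad each route with copies of $z$ in place of the suffix. Induction on the position shows that every coordinate of the canonical route is nondecreasing in $T$. This gives the bound.

Compute the lists in decreasing order of $i$. The candidates are the direct route, and each rule $k$ with $i<k<z$ followed by a route listed for $k$. Their losses are rational functions of $T$ of degree $O(n)$, with coefficients of polynomial length. Isolating the real roots of their pairwise differences identifies the canonical routes in polynomial time. ∎

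**Proof of Theorem 5:** The lower bound follows from Theorem 4. Given the upper bound, NP-hardness would put 3-SAT in quasi-polynomial time, contrary to ETH. It remains to give the algorithm.

*The form of an optimum.* The first piece satisfies (2) with $b=0$. Apply the freezing argument of Theorem 1 to this piece alone. It gives an optimal increasing strategy consisting of a listed block and a *tail* whose rules all end in $[1,2]$. Either part may be empty.

Suppose the tail is nonempty. Fix the block and the first and last rules of the tail, and extend $S(t)=\frac23(1/t-1/2)$ beyond 2. This strictly undervalues tails that end after 2, and values the others correctly. So every tail that is optimal for the extended function is truly optimal and ends by time 2. Its value is a constant minus $\frac23$ times the integral of its deficit against $t^{-2}$, taken from the end of its first rule.

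Choose the lexicographically first such tail, and number its rules $0,\dots,m$. Rule 0 is the longest of at most $n$ rules whose total time is at least 1. Hence all times in the tail lie in $[1/n,2]$, and the ratios $\rho_j=t_{j+1}/t_j$ have product at most $2n$.

*Most suffixes are short.* For $0<j<m$, deleting rule $j$ adds at most $e_{j-1}(t_{j+1}-t_j)$ to the loss and saves at least $e_jt_j/4$. Thus

$$e_j\le4(\rho_j-1)e_{j-1}.$$

For $j<m$, put $\nu_j=\big(\sum_{j\le k<m}e_kt_{k+1}\big)/(e_jt_{j+1})$. Then $\nu_{m-1}=1$ and

$$\nu_{j-1}=1+\frac{e_j}{e_{j-1}}\,\rho_j\nu_j.$$

It follows that $\nu_{j-1}\le2\rho_j\nu_j$ always, and that $\nu_{j-1}\le1+\nu_j/4$ when $\rho_j\le1.01$.

Track $\log_2\max(\nu_j,2)$ as $j$ decreases. The $O(\log n)$ steps with $\rho_j>1.01$ raise it by $O(\log n)$ in total. No other step raises it, and any other step with $\nu_{j-1}>2$ lowers it by at least 1. So all but $O(\log n)$ positions satisfy $0<j<m$, $\nu_j\le2$ and $\rho_j\le2$. The suffix starting at such a position is short.

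Divide these positions into $O(\log n)$ consecutive runs, in each of which the first time is at least $1-\theta$ times the last. Consider a run from $j$ to $z>j$, with rule $j$ ending at $T_j$. The part of the tail after $j$ is the canonical route from $(e_j,T_j)$ for the suffix starting at $z$. Otherwise, substituting that route would give a better or lexicographically earlier tail.

*The algorithm.* Start with all single rules, and perform $O(\log n)$ rounds. In each round, keep every sequence found so far and extend it at the front in all of the following ways:

1. by any one earlier rule;
2. if it is a short suffix, to any route listed by Lemma 6.

Each sequence has polynomially many extensions, so this produces $n^{O(\log n)}$ sequences. They include the chosen tail. Combine them with the listed blocks, allowing either part to be empty, and return the best strategy, computing all values exactly in rational arithmetic. ∎
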